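# Optimal Quantization for Softmax Attention and a Uniform Mahler–Sprindžuk Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized network can run on integer hardware only after its remaining real scale factors have been removed. Lin et al. showed that Batch Normalization (BN) allows this without changing any output, at a cost of about $2k$ bits for $k$-bit activations. We determine the cost of the same guarantee for softmax attention. Let the logits take $d+1=2^k$ values, and let $L$ be the value range times the context length. A scale that works for every temperature has $2d\log_2L+O(d+\log L)$ bits. For long contexts and typical temperatures, there is a sharp threshold at half that size. Above it plain rounding is lossless, and below it every encoding fails. We also find the memory needed by exact one-pass attention. The main tool is a new theorem on small values of integer polynomials at almost every real number. It gives the optimal exponent in Mahler's problem uniformly in the degree.

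## 1 Introduction

Quantized neural networks replace real weights and activations by short integers, which reduces the memory and energy used in inference [1]. Training still leaves real scale factors between the quantizers, and these must be removed before deployment on integer hardware.

Lin, Sun, Xie, Zhou and Zhang [2] asked whether this step can be *lossless*, meaning that no quantized output changes on any input. For BN with outputs in $\{0,\dots,A\}$, they proved that both real parameters can be replaced by fractions whose denominator $K$ is fixed in advance. The least such $K$ lies between $A^2/4$ and $A^2/2$ once $A\ge27$. They suggested that the approach should be useful beyond BN.

In current networks, the main operator beyond normalization is softmax attention. Integer-only transformers approximate it with polynomials, shifts or tables [3, 4, 5] and check the effect by experiment. Recent work on bit-exact conversion [6] treats affine requantization. We know of no analogue of the theorem of [2] for attention.

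The mathematical difficulty is one of degree. The output of BN depends on signs of linear expressions in its parameters. The output of attention depends on signs of integer polynomials of degree $2^k-1$. Mahler [7] conjectured, and Sprindžuk [8] proved, that for almost every real $q$, all but finitely many integer polynomials of a *fixed* degree $f$ satisfy $|P(q)|\ge H^{-f-\varepsilon}$. Here $H$ is the height of $P$, its largest coefficient in absolute value. Attention requires a bound in which the degree also grows. The best such bound that we know, due to Amou and Bugeaud [9], is
$$|P(q)|\ge H^{-(2+\varepsilon)f}f^{-(5/2+\varepsilon)f}.$$
It loses a factor of two in the exponent, and this is exactly the factor that separates typical temperatures from the worst ones.

Our contributions are the following.

- We determine the bit-width of the least shared scale for attention. It is exponential in $k$ and grows with the context length (Theorem 1).
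- We prove a sharp threshold for typical temperatures, at half the worst-case bit-width. The lower bound holds for every encoding (Theorem 2).
- We prove the uniform bound $|P(q)|\ge H^{-(1+\varepsilon)f}f^{-(1/2+\varepsilon)f}$ for almost every $q$, in which the exponent of $H$ is optimal (Theorem 3).
- For every floating-point temperature, we bound the word length of lossless tables from below and determine the memory of exact one-pass attention (Theorem 4).

Section 2 formulates the problems, Section 3 states the results, and Section 4 evaluates the bounds at common bit-widths. Section 5 concludes. All proofs are in the appendices.

## 2 Problem Formulation

Consider one output coordinate of one attention head. A *row* consists of between $1$ and $n$ keys. Key $i$ has a logit $-sx_i$ with $x_i\in\{0,\dots,d\}$, and a value $v_i\in\{0,\dots,A\}$. The real number $s>0$ combines the quantization scales with the softmax temperature. Put $q=e^{-s}\in(0,1)$. The quantized output is
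$$\mathrm{Att}_q(x,v)=\left\lfloor\frac{\sum_i v_i\,q^{x_i}}{\sum_i q^{x_i}}\right\rfloor .\tag{1}$$
We assume $d\ge2$, $A\ge2$ and $n\ge4$, and we write
$$L=An .$$

If $s$ is rational, and in particular if it is a floating-point number, then $q$ is transcendental by the Hermite–Lindemann theorem. There are two natural ways to make (1) integral. One can replace $q$ by a positive fraction $T/K$, as [2] does for BN. One can also replace the powers $q^0,\dots,q^d$ by a *table* of positive integers $w_0,\dots,w_d$. A replacement is *lossless* if it gives the output (1) on every row.

**Problem 1.** Find the least $K$, denoted $K^*$, such that every $q=e^{-s}$ with rational $s>0$ has a lossless replacement $T/K$.

**Problem 2.** Find the number of bits needed to convert most $q\in(0,1)$ losslessly, when any encoding is allowed.

Deployed kernels process a row in one pass [10]. A *one-pass program* reads the pairs $(x_i,v_i)$ in order, updates a state in a finite set, and computes its output from the final state. Its rules may depend on $q$ in any way. Its *memory* is the base-2 logarithm of the number of states.

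**Problem 3.** For a given $q$, find how large a lossless table must be, and how much memory a lossless one-pass program needs.

All three problems concern signs of polynomials. For an integer $0\le j\le A$,
$$\mathrm{Att}_q(x,v)\ge j\iff P(q)\ge0,\qquad P(X)=\sum_i(v_i-j)X^{x_i}.\tag{2}$$
For a table, the same holds with each $X^x$ replaced by $w_x$. We call these $P$ *test polynomials*. They have two properties.

- **(T1)** Every test polynomial has degree at most $d$ and satisfies $\|P\|_1\le L$, where $\|P\|_1$ is the sum of the absolute values of the coefficients.
- **(T2)** If $n>d$, every integer polynomial of degree at most $d$ and height at most
$$H_0=\lfloor A/2\rfloor\,\lfloor n/(d+1)\rfloor\ge L/(12d)$$
is a test polynomial.

For (T2), take $j=\lfloor A/2\rfloor$ and use $\lfloor n/(d+1)\rfloor$ keys at each logit. Each key can contribute any integer in $[-j,j]$.

## 3 Theoretical Analysis

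### 3.1 Analysis of Problem 1

**Theorem 1.** *Suppose $L\ge d$. Then every $K>dL^{2d}$ has the property in Problem 1, and*
$$K^*>\tfrac14\,t^{2d-1},\qquad t=(A-1)\left\lfloor\frac{n-1}{3}\right\rfloor\ge\frac L{12}.$$
*Hence $\log_2K^*=2d\log_2L+O(d+\log L)$.*

The upper bound uses classical root separation. The lower bound uses three sparse polynomials with very close roots, in the spirit of [11]. The proof is in Appendix B.1.

**Remark 1.** With $k$-bit logits and values, $d=A=2^k-1$, and the leading term is $2^{k+1}(k+\log_2n)$. For BN the bit-width is $2k+O(1)$, whatever the input range.

**Remark 2.** Quantizing the softmax probabilities first does not remove the exponential cost. If $1/2$ is a threshold of that quantizer, the lower bound holds with $t=\lfloor(n-1)/3\rfloor$.

### 3.2 Analysis of Problem 2

The lower bound in Theorem 1 comes from special temperatures. Typical ones are cheaper, but only by a factor of two in bit-width.

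**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following hold whenever $n>d\ge C$.*

*(a) For all $q\in(0,1)$ outside a set of measure at most $L^{-c}$, and all $K\ge L^{(1+\varepsilon)d}$, both the fraction $\lceil Kq\rceil/K$ and the table $w_x=\lceil Kq^x\rceil$ are lossless.*

*(b) Suppose also that $L\ge d^C$. For any list of at most $L^{(1-\varepsilon)d}$ maps on rows, the set of $q\in(0,1)$ for which $\mathrm{Att}_q$ is in the list has measure at most $L^{-c}$.*

An encoding with $B$ bits describes at most $2^B$ maps, however it is decoded. So as $d\to\infty$ with $n>d$ and $\log L/\log d\to\infty$, the proportion of temperatures that can be converted jumps from $0$ to $1$ at
$$(1+o(1))\,d\log_2L\ \text{ bits}.$$
Plain rounding attains this threshold. For $L\ge d^{2/c}$ the exceptional sets have measure at most $d^{-2}$. The conclusion therefore also applies within the practically relevant range $1-q\asymp1/d$.

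Both parts follow from a theorem on polynomials. For $P=a\prod_i(X-\alpha_i)$, the logarithmic Mahler measure is
$$m(P)=\log|a|+\sum_i\log\max(1,|\alpha_i|).$$

**Theorem 3.** *For every $\varepsilon>0$ there is $C>0$ with the following property. For every $\tau\ge2$ and all $q\in[0,1]$ outside a set of measure at most $Ce^{-\tau}$, every $P\in\mathbb Z[X]$ of every degree $f\ge1$ satisfies*
$$\log\frac1{|P(q)|}\le\big((1+\varepsilon)f+C\big)\,m(P)+\varepsilon f\log f+C\tau f .$$

**Remark 3.** A polynomial of height $H$ has $m(P)\le\log H+\frac12\log(f+1)$. Apply Theorem 3 for large $f$, and Sprindžuk's theorem for the finitely many remaining degrees. Then for almost every $q\in[0,1]$, all but finitely many nonconstant $P\in\mathbb Z[X]$ satisfy
$$|P(q)|\ge H^{-(1+\varepsilon)f}\,f^{-(1/2+\varepsilon)f}.$$
By Dirichlet's pigeonhole principle, $1+\varepsilon$ cannot be replaced by a number below $1$.

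The proof (Appendix B.2) uses two ideas of Sprindžuk [8]: subtracting polynomials that are small on the same interval, and taking resultants when roots cluster. Two further steps make it uniform in the degree.

First, we group polynomials by the approximate positions of their roots. Root positions were used in [12] to count polynomials of bounded measure. Here they make the Mahler measure behave like a norm within each group.

Second, we induct on the exponent, where Sprindžuk inducts on the degree. Round $\ell$ proves the exponent $1+1/\ell$ for all degrees at once, so only about $1/\varepsilon$ rounds are needed.

Theorem 2(b) also needs a converse statement, that most $q$ lie very close to a sign change of a test polynomial. This is Proposition 4 in Appendix A. Theorem 2 is proved in Appendix B.4.

### 3.3 Analysis of Problem 3

Theorem 2 treats the temperature as a real parameter, as [2] does. The next result holds for each individual floating-point temperature.

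**Theorem 4.** *Let $q\in(0,1)$ be transcendental, $A\ge4$ and $n\ge2(d+1)$.*

*(a) Every lossless table has an entry of size at least $H_0^d/(d+1)$.*

*(b) The least memory of a lossless one-pass program is*
$$(d+1)\left(\log_2\frac{An^2}{d^2}+O(1)\right).$$

By part (a), the rounded table of Theorem 2(a) has asymptotically optimal word length when $\log L/\log d\to\infty$. Part (b) is attained by keeping a count and a value sum for every logit level. The proof, in Appendix B.5, is a standard state-distinguishing argument.

## 4 Numerical Computation

The bounds in Theorems 1 and 4 are explicit. Table 1 evaluates them, using (8) for the memory. The BN column comes from the values $K=51,\ 1459,\ 28323$ computed in [2].

**Table 1.** Bits needed for lossless conversion, with $d=A=2^k-1$ and $n=4096$.

| $k$ | BN scale | Attention scale $\log_2K^*$ | Largest table entry | One-pass memory |
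|---|---|---|---|---|
| 4 | 6 | 410 to 482 | $\ge158$ | $\ge265$ |
| 6 | 11 | 2044 to 2272 | $\ge684$ | $\ge956$ |
| 8 | 15 | 9365 to 10206 | $\ge2794$ | $\ge3366$ |

## 5 Conclusion

Softmax attention has a lossless fixed-point form, but its bit-width is exponential in the logit precision. It is asymptotic to $2d\log_2L$ in the worst case and, for long contexts, to $d\log_2L$ for typical temperatures.

One range remains open. Theorem 2(b) needs $L\ge d^C$, and we have not computed $C$. When $L$ is a small fixed power of $d$, Theorems 1, 2(a) and 4 still apply, but we do not determine the typical threshold.

## Broader Impact

These results concern exact agreement with real arithmetic on every input. They do not imply that approximate integer attention is inaccurate. They show that a bit-exact specification meant for short accumulators cannot use the real softmax as its reference.

## Appendix A: Additional Propositions

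We use the following standard facts. The measure $m(P)$ is the mean of $\log|P|$ over the unit circle. It is additive on products, and $|a|\le e^{m(P)}\le\|P\|_1$, where $a$ is the leading coefficient. In particular $m(P)\ge0$ for nonzero integer polynomials.

In Propositions 1 and 2, $\varepsilon\in(0,1)$ is fixed and implied constants may depend on it. The numbers $f\ge1$ and $h\ge\max(2,\varepsilon\log f)$ are integers.

**Proposition 1.** *The integer polynomials of degree $f$ with $P(0)\ne0$ and $m(P)\le h$ can be divided into $e^{O(f\log h)}$ classes such that any distinct $P,Q$ in one class satisfy:*

*(a) $m(P-Q)\le m(P)+O(1)$;*

*(b) $|\mathrm{Res}(P,Q)|\le|Q(\alpha_1)Q(\alpha_2)|\,e^{2fh+O(f)}$ for any two distinct roots $\alpha_1,\alpha_2$ of $P$.*

**Proof.** Put $\beta_i=\alpha_i$ if $|\alpha_i|\le1$, and $\beta_i=1/\overline{\alpha_i}$ otherwise. On the unit circle, $|P(z)|=e^{m(P)}\prod_i|z-\beta_i|$. Also
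$$\sum_i(1-|\beta_i|)\le\sum_i\log\frac1{|\beta_i|}=2m(P)-\log|aP(0)|\le2h .$$

Let $N=fh$ and sort the $\beta_i$ by argument in $[0,2\pi)$. The class of $P$ is given by $\lceil m(P)\rceil$ and the two lists $\lfloor N\arg\beta_i\rfloor$ and $\lfloor N(1-|\beta_i|)\rfloor$. The first list is nondecreasing with entries at most $7N$. The second has sum at most $2Nh$. So the number of classes is at most
$$(h+1)\binom{7N+f}{f}\binom{2Nh+f}{f}=e^{O(f\log h)}.$$

Within a class, corresponding points $\beta_i$ differ by at most $2/N$. Hence on the circle both $|P|$ and $|Q|$ are at most
$$\omega(z)=e^{m(P)+1}\prod_i\big(|z-\beta_i|+2/N\big).$$
The mean of $\log|z-\beta_i|$ is zero. Moreover $|z-\beta_i|\ge\phi/\pi$, where $\phi\in[0,\pi]$ is the angle between $z$ and $\beta_i$. So the mean of $\log\omega$ is at most
$$m(P)+1+f\int_0^1\log\Big(1+\frac2{Nu}\Big)du=m(P)+1+O\Big(\frac{\log(fh)}h\Big)=m(P)+O(1).$$
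This proves (a).

For (b), assume that the resultant is nonzero, and put $P_1=P/((X-\alpha_1)(X-\alpha_2))$. Then
$$|\mathrm{Res}(P,Q)|=|Q(\alpha_1)Q(\alpha_2)|\,|\mathrm{Res}(P_1,Q)|.$$
By the Fejér–Riesz theorem, there is a polynomial $G$ with no zeros in the closed unit disc such that $|G|^2=|P_1|^2+|Q|^2$ on the circle. Let $\beta,\beta'$ be the points corresponding to $\alpha_1,\alpha_2$. On the circle, $|G|\le5\omega/|(z-\beta)(z-\beta')|$. Therefore $\log|G(0)|=m(G)\le h+O(1)$.

The rows of the Sylvester matrix of $P_1$ and $Q$ are the coefficient vectors of $2f-2$ polynomials of the form $X^iP_1$ or $X^iQ$. Multiplication by $1/G$ modulo $X^{2f-2}$ is a triangular map with determinant $G(0)^{-(2f-2)}$. It turns the rows into truncated Taylor series of functions bounded by $1$ on the circle. These have Euclidean norm at most $1$ by Parseval's identity. Hadamard's inequality gives $|\mathrm{Res}(P_1,Q)|\le|G(0)|^{2f-2}$, which proves (b). $\square$

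For $q\in[0,1]$ and $r\ge0$, define
$$\Phi_{P,q}(r)=|a|\prod_i\max(r,|q-\alpha_i|).$$
The next estimate is a discriminant argument of a type going back to Fel'dman.

**Proposition 2.** *Let $\nu=\lceil3+1/\varepsilon\rceil$, and let $P\in\mathbb Z[X]$ be irreducible of degree $f$ with $m(P)\le h$. If $P$ has at least $\nu$ roots within distance $r\le1$ of $q$, then $\Phi_{P,q}(r)\ge e^{-fh-O(f+h)}$.*

**Proof.** Let $\alpha_1,\dots,\alpha_\nu$ be such roots, and write $\Phi=\Phi_{P,q}(r)=r^\nu U$. Then $U\le2^fe^h$. The discriminant is a nonzero integer, so $|a|^{f-1}\prod_{i<j}|\alpha_i-\alpha_j|\ge1$. We split the pairs into three groups.

- Pairs among the first $\nu$ roots contribute at most $(2r)^{\nu(\nu-1)/2}$.
- Pairs containing exactly one of them contribute at most $(2^{f-\nu}U/|a|)^\nu$.
- The other pairs form a Vandermonde determinant, which is at most $f^{f/2}\prod_i\max(1,|\alpha_i|)^f$ by Hadamard's inequality.

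Thus $1\le2^{\nu f}\,\Phi^{(\nu-1)/2}\,U^{(\nu+1)/2}f^{f/2}e^{fh}$, and so
$$\log\frac1\Phi\le\frac{f(2h+\log f)}{\nu-1}+O(f+h)\le fh+O(f+h).\qquad\square$$

The last two propositions use successive minima and shifts of small polynomials, an approach that goes back to Davenport and Schmidt [13].

**Proposition 3.** *Let $V\ne0$ be a subspace of codimension $b$ in $\mathbb Q[X]_{\le d}$, and put $V_i=V+XV+\dots+X^iV$. For some $i\le b$ we have $V_i=G\cdot\mathbb Q[X]_{\le N}$, where $\deg G\le b$ and $d-b\le N\le d+b$.*

**Proof.** Each $V_{i+1}=V_i+XV_i$ is strictly larger than $V_i$. If the dimension grew by at least two for all $i\le b$, we would have $\dim V_{b+1}\ge d+b+3$. This is impossible in degree at most $d+b+1$. So some $W=V_i$ with $i\le b$ satisfies $\dim(W+XW)=\dim W+1$.

Any nonzero finite-dimensional $W$ with this property has the form $G\cdot\mathbb Q[X]_{\le N}$. This is clear in dimension one. Otherwise $W'=\{P\in W:XP\in W\}$ has dimension $\dim W-1$, and $W'\subsetneq W'+XW'\subseteq W$. Hence $W=W'+XW'$, and induction applies to $W'$.

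Finally $N+1=\dim V_i\ge d+1-b+i$ and $\deg G+N\le d+i$, which give the stated bounds. $\square$

**Proposition 4.** *For $0<\theta\le1/50$ there are $c,C>0$ with the following property. Let $d\ge C$ and $H\ge d^C$, and put*
$$\rho=H^{-(1-12\theta)d},\qquad\sigma=H^{-12\theta d}.$$
*For every $q\in[0,1]$ outside a set of measure at most $H^{-c}$, there is $P\in\mathbb Z[X]$ of degree at most $d$ and height at most $H^{1+2\theta}$ such that $P(y)$ has the sign of $y-q$ for all $y\in[0,1]$ with $\rho\le|y-q|\le\sigma$.*

Its proof uses Theorem 3 and is given in Appendix B.3.

## Appendix B: Proof of Theorems

### B.1 Proof of Theorem 1

**Upper bound.** Call $\alpha\in[0,1]$ a *breakpoint* if it is a root of a nonzero integer polynomial $P$ of degree at most $d$ with $\|P\|_1\le L$. There are finitely many, and they include $0$ and $1$. By (2) and (T1), $\mathrm{Att}_q$ is constant between consecutive breakpoints. A transcendental $q$ is not a breakpoint. It therefore suffices to show that distinct breakpoints $\alpha,\beta$ satisfy $|\alpha-\beta|\ge1/(dL^{2d})$.

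Let $Q$ be such a polynomial with $Q(\beta)=0$. The minimal polynomial $F\in\mathbb Z[X]$ of $\alpha$ has degree at most $d$, and $e^{m(F)}\le L$. If $Q(\alpha)\ne0$, then
$$1\le|\mathrm{Res}(F,Q)|\le|Q(\alpha)|\,L^{d-1}e^{d\,m(F)}\le dL\,|\alpha-\beta|\,L^{2d-1}.$$

If $Q(\alpha)=0$, we use Mahler's bound [14]: distinct roots of a squarefree integer polynomial $S$ of degree $f$ are at least $f^{-(f+2)/2}e^{-(f-1)m(S)}$ apart. Applied to the squarefree part of $Q$, it gives $|\alpha-\beta|\ge d^{-1}L^{-3d/2}$, because $d\le L$.

**Lower bound.** Let $u=\lfloor(n-1)/3\rfloor$, so that $t=(A-1)u$. For $\lambda=0,1,2$ put
$$P_\lambda=-1+tX+(2-\lambda)X^{d-1}+\lambda tX^d .$$
This is a test polynomial with $j=1$. Its four terms use, in order, one key of value $0$, $u$ keys of value $A$, $2-\lambda$ keys of value $2$, and $\lambda u$ keys of value $A$. The total is at most $3u+1\le n$.

On $(0,\infty)$ we have $P_\lambda'\ge t$, so $P_\lambda$ has a single positive root $\alpha_\lambda$, and $\alpha_\lambda<1/t$. The identity
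$$P_\lambda=P_0+\lambda X^{d-1}(tX-1)$$
shows that $\alpha_0<\alpha_1<\alpha_2$. Since $t\alpha_0-1=-2\alpha_0^{d-1}$, it also gives $P_2(\alpha_0)=-4\alpha_0^{2d-2}$. Hence $\alpha_2-\alpha_0\le4t^{-(2d-1)}$.

Both $(\alpha_0,\alpha_1)$ and $(\alpha_1,\alpha_2)$ contain numbers $e^{-s}$ with $s$ rational. By (2), their lossless replacements lie in $[\alpha_0,\alpha_1)$ and $[\alpha_1,\alpha_2)$. These are distinct multiples of $1/K$, so $1/K<4t^{-(2d-1)}$.

For Remark 2, take $t=u$. Then $P_\lambda(q)\le0$ says that the single key with $x=0$ has probability at least $1/2$ in a row of at most $n$ keys. The same argument applies. $\square$

### B.2 Proof of Theorem 3

Fix $\varepsilon\in(0,1)$ and $\tau\ge2$. For $P\in\mathbb Z[X]$ of degree $f\ge1$ put
$$h=h(P)=\lceil m(P)+\varepsilon\log f+\tau\rceil,\qquad R=R(P)=h+f\log h+f\tau .$$
Let $E_0=[0,e^{-\tau}]$. We prove the following by induction on $\ell\ge1$.

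**Claim.** *There are a constant $C_\ell$, depending only on $\varepsilon$ and $\ell$, and a set $E_\ell\supseteq E_{\ell-1}$ of measure at most $(\ell+1)e^{-\tau}$, such that all $q\in[0,1]\setminus E_\ell$ and all nonconstant $P\in\mathbb Z[X]$ satisfy*
$$\log\frac1{|P(q)|}\le\Big(1+\frac1\ell\Big)fh+C_\ell R.\tag{3}$$

The claim implies the theorem. Take $\ell=\lceil1/\varepsilon\rceil$ and use $C_\ell\log h\le\varepsilon h+O(1)$. The right side of (3) is then at most
$$\big((1+2\varepsilon)f+O(1)\big)m(P)+3\varepsilon f\log f+O(\tau f),$$
and it remains only to replace $\varepsilon$ by $\varepsilon/3$.

**Step 1: reduction to irreducible polynomials.** List the nonconstant irreducible factors of $P$ with multiplicity. Their parameters satisfy $\sum f_i=f$, $h_i\le h$ and $\sum h_i\le h+2f\tau$. Hence $\sum R_i\le3R$. It is therefore enough to prove (3) for irreducible $P$ with some constant $C$, and then set $C_\ell=3C$. The case $P=\pm X$ holds outside $E_0$.

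Call $(q,P)$ *bad* if $q\in[0,1]\setminus E_{\ell-1}$, the polynomial $P\ne\pm X$ is nonconstant and irreducible, and
$$|P(q)|<e^{-(1+1/\ell)fh-CR}.$$
We will cover the points $q$ of all bad pairs by intervals of total length at most $e^{-\tau}$. Implied constants below may depend on $\varepsilon$ and $\ell$, but not on $C$ or $\tau$.

**Step 2: choosing a radius.** Put $W=fh+C_0R$, where $C_0$ is a large constant depending only on $\varepsilon$. Assume $C\ge C_0+1$. For a bad pair write $\Phi=\Phi_{P,q}$.

We have $\Phi(0)=|P(q)|<e^{-W}$ and $\Phi(1)\ge1$. So there is a power of two $r\le1/2$ with
$$\Phi(r)\le e^{-W}<\Phi(2r)\le2^f\Phi(r).$$
Since $\Phi(2r)>\Phi(0)$, some root lies within $2r$ of $q$. Thus $e^{-W}<2r\cdot2^fe^h$. For given $f$ and $h$, the radius therefore takes only $O(W)=e^{O(R)}$ values.

We also have
$$\prod_{|q-\alpha_i|\le r}\frac{|q-\alpha_i|}r=\frac{|P(q)|}{\Phi(r)}\le\Delta:=2^fe^{-fh/\ell-(C-C_0)R}<1 .$$
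The product has at least one factor. By Proposition 2 it has fewer than $\nu$ factors, if $C_0$ is large. There are two cases.

- *Type I:* there is one factor. Then $q$ is within $\Delta r$ of a root of $P$.
- *Type II:* there are at least two. Then $q$ is within $\Delta^{1/\nu}r$ of a root of $P$.

Now fix $f$, $h$, $r$, a class from Proposition 1, and one of the $1/r$ dyadic intervals $J\subset[0,1]$ of length $r$. Let $\mathcal Q$ be the set of polynomials that occur in bad pairs with these data and with $q\in J$. Assume that $\mathcal Q$ is nonempty. From $\Phi(r)\le e^{-W}$ we get
$$|Q(z)|\le3^fe^{-W}\quad\text{for all }Q\in\mathcal Q\text{ and all }z\in\mathbb C\text{ within distance }r\text{ of }J.\tag{4}$$

**Step 3: type II.** Suppose one of these pairs $(q,P)$ has type II. Then $P$ has two roots within $r$ of $J$. By (4) and Proposition 1(b), every other $Q\in\mathcal Q$ satisfies
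$$|\mathrm{Res}(P,Q)|\le9^fe^{-2W+2fh+O(f)}<1,$$
if $C_0$ is large. The resultant is an integer, so it is zero and $Q=\pm P$. The type II points of $J$ are therefore covered by intervals of total length
$$2f\Delta^{1/\nu}r\le r\,e^{-CR/\nu+O(R)}.$$

**Step 4: type I.** We show that
$$|\mathcal Q|\le e^{fh/\ell+O(R)}.\tag{5}$$
Assume $|\mathcal Q|\ge2$. Among the differences of two distinct members, let $F$ have the least degree $g$.

A member of $\mathcal Q$ is determined by its coefficients in degrees $g,\dots,f$. Suppose two members agree above degree $i$ and differ in degree $i$. The leading coefficient of their difference is at most $e^{h+O(1)}$ in absolute value, by Proposition 1(a). Choosing the coefficients from the top down gives
$$|\mathcal Q|\le e^{(f-g+1)(h+O(1))}.\tag{6}$$
For $\ell=1$ this already proves (5).

Let $\ell\ge2$, and take $q\in J$ from one of the bad pairs, so that $q\notin E_{\ell-1}$. By (4), $|F(q)|\le e^{-fh}<1$, so $F$ is not constant. Proposition 1(a) and $g\le f$ give $h(F)\le h+O(1)$ and $R(F)=O(R)$. The induction hypothesis applied to $F$ yields
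$$fh\le\log\frac1{|F(q)|}\le\frac\ell{\ell-1}\,gh+O(R).$$
Thus $(f-g)h\le fh/\ell+O(R)$, and (6) gives (5).

The type I points of $J$ are therefore covered by intervals of total length
$$2f|\mathcal Q|\,\Delta r\le r\,e^{-CR+O(R)}.$$

**Step 5: summation.** Sum over the $1/r$ intervals $J$, and over the $e^{O(R)}$ classes and radii. For fixed $f$ and $h$, the total length is at most $e^{-CR/\nu+O(R)}$. This is at most $e^{-R}$ once $C$ is large. Finally,
$$\sum_{f\ge1}\sum_{h\ge2}e^{-h-f\tau}\le e^{-\tau}.$$
Adding all these intervals to $E_{\ell-1}$ gives $E_\ell$ and proves the claim. $\square$

We will use Theorem 3 in the following form.

**Corollary.** *For $\eta\in(0,1)$ there are $c,C>0$ such that, for every $B_0\ge C$ and all $q\in[0,1]$ outside a set of measure at most $B_0^{-c}$,*
$$|P(q)|\ge B^{-(1+\eta)D}\tag{7}$$
*whenever $0\ne P\in\mathbb Z[X]$, $\deg P\le D$, $e^{m(P)}\le B$, $C\le D\le B$ and $B\ge B_0$.*

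Indeed, let $C'$ be the constant of Theorem 3 for $\varepsilon=\eta/4$. Take $\tau=\eta\log B_0/(4C')$, take $c=\eta/(8C')$, and take $C\ge4C'/\eta$ sufficiently large.

### B.3 Proof of Proposition 4

Put $\eta=\theta^2/4$, and let $q$ satisfy (7) with $B_0=H^{1/2}$. We may assume that $3d\le H^\eta$ and that $\theta d$ is large.

**Many small polynomials.** Consider the convex body of real polynomials $P=\sum_{i\le d}c_iX^i$ with
$$|P(q)|\le H^{-d},\qquad|c_1|,\dots,|c_d|\le H .$$
It has volume $2^{d+1}$. By Minkowski's second theorem, its successive minima have product at most $1$.

The first minimum is at least $H^{-2\eta}$. Otherwise some nonzero integer $P$ would have $\|P\|_1\le3dH^{1-2\eta}\le H^{1-\eta}$ and $|P(q)|\le H^{-d}$. But (7) gives $|P(q)|\ge H^{-(1-\eta^2)d}$.

Hence the number $b$ of minima above $H^\theta$ satisfies $b\theta\le2\eta(d+1)$, so $b\le\theta d$. The other minima give a set $\mathcal S$ of $d+1-b$ linearly independent integer polynomials. Each has height at most $H^{1+2\theta}$ and satisfies $|P(q)|\le H^{1-d}$.

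**One of them has a large derivative.** Apply Proposition 3 to the span of $\mathcal S$, taking $G$ primitive in $\mathbb Z[X]$. Then $g=\deg G\le\theta d$. Since $G$ divides every member of $\mathcal S$, we also have $e^{m(G)}\le H^2$. By (7),
$$|G(q)|\ge H^{-3\theta d}.$$

Choose a basis $F_0,\dots,F_N$ of $G\cdot\mathbb Q[X]_{\le N}$ from the polynomials $X^iP$ with $P\in\mathcal S$ and $i\le b$. On $G\cdot\mathbb R[X]_{\le N}$ define
$$\Lambda(F)=\big(F(q),\ F'(q),\ \text{the coefficients of }X^{g+2},\dots,X^{g+N}\big).$$
On the basis $(X-q)^iG$, this map has determinant $G(q)^2a^{N-1}$, where $a$ is the leading coefficient of $G$. It has the same determinant on the basis $X^iG$. By Gauss's lemma, the quotients $F_i/G$ are integer polynomials, and they are linearly independent. Therefore
$$|\det(\Lambda F_0,\dots,\Lambda F_N)|\ge G(q)^2\ge H^{-6\theta d}.$$

Put $\delta=\max_{P\in\mathcal S}|P'(q)|+dH^{1-d}$, so that $|F_i'(q)|\le\delta$ for all $i$. Since $N\le(1+\theta)d$, the same determinant is at most
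$$(N+1)!\;H^{1-d}\,\delta\,H^{(1+2\theta)(N-1)}\le H^{\theta d}\,H^{1-d}\,\delta\,H^{(1+4\theta)d-1}=\delta H^{5\theta d}.$$
Thus $\delta\ge H^{-11\theta d}$. After a change of sign if necessary, some $P\in\mathcal S$ has $P'(q)\ge\frac12H^{-11\theta d}$.

**The sign change.** On $[0,1]$ we have $|P''|\le d^3H^{1+2\theta}\le H^2$. For $\rho\le|y-q|\le\sigma$, Taylor's theorem gives
$$\frac{P(y)}{y-q}\ge\tfrac12H^{-11\theta d}-\frac{H^{1-d}}\rho-H^2\sigma=\tfrac12H^{-11\theta d}-(H+H^2)H^{-12\theta d}>0.\qquad\square$$

### B.4 Proof of Theorem 2

**(a)** Apply (7) with $\eta=\varepsilon/2$, $D=d$ and $B=B_0=L$. Outside a set of measure at most $L^{-c}$, every nonzero test polynomial satisfies $|P(q)|\ge L^{-(1+\varepsilon/2)d}$.

Rounding $q$ up to a multiple of $1/K$ changes $P(q)$ by at most $dL/K$. Rounding each power $q^x$ up changes it by at most $L/K$. Both errors are at most $L^{2-(1+\varepsilon)d}$, which is less than $|P(q)|$ when $d>4/\varepsilon$. So all signs in (2) are preserved.

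**(b)** Put $\theta=\varepsilon/60$ and $H=L^{1/(1+3\theta)}$. For large $C$, Proposition 4 applies and $H^\theta\ge12d$. Then $H^{1+2\theta}\le L/(12d)$, so the polynomials it provides are test polynomials by (T2).

Fix one map on rows and one interval of length at most $\sigma$. Let $S$ be the set of non-exceptional $q$ in that interval for which $\mathrm{Att}_q$ equals the map. Suppose some $q\in S$ were farther than $\rho$ from both $\inf S$ and $\sup S$. Its polynomial would then be negative at one point of $S$ and positive at another, contradicting (2). Hence $S$ has measure at most $2\rho$.

Cover $(0,1)$ by at most $2/\sigma$ such intervals. Each map then accounts for non-exceptional $q$ of total measure at most
$$4\rho/\sigma=4H^{-(1-24\theta)d}\le4L^{-(1-27\theta)d}\le4L^{-(1-\varepsilon/2)d}.$$
The whole list accounts for measure at most $4L^{-\varepsilon d/2}$. Adding the exceptional set of Proposition 4 and decreasing $c$ completes the proof. $\square$

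### B.5 Proof of Theorem 4

**(a)** Let $P=\sum c_xX^x\ne0$ be an integer polynomial of degree at most $d$ and height at most $H_0$. Both $P$ and $-P$ are test polynomials, and $P(q)\ne0$. A lossless table must therefore have $\sum c_xw_x\ne0$.

It follows that the $(H_0+1)^{d+1}$ sums $\sum c_xw_x$ with $0\le c_x\le H_0$ are distinct. They are integers in $[0,(d+1)H_0\max_xw_x]$, which gives the bound.

**(b)** Associate with a row the polynomials $U=\sum_iv_iX^{x_i}$ and $Z=\sum_iX^{x_i}$. They determine the output and can be updated in one pass. The number of possible pairs $(U,Z)$ is at most
$$\binom{An+d+1}{d+1}\binom{n+d+1}{d+1}\le\big(O(An^2/d^2)\big)^{d+1}.$$
This proves the upper bound.

For the lower bound, put $a=\lfloor A/2\rfloor$ and $u=\lfloor n/(2d+2)\rfloor$. Consider prefixes that have between $1$ and $u$ keys at each logit, with values in $\{0,\dots,2a-2\}$. They give exactly
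$$\big((a-1)u(u+1)+u\big)^{d+1}\tag{8}$$
different pairs $(U,Z)$.

Take two prefixes with different pairs. For $j=a$ or $j=a-1$, the polynomials $U_1-jZ_1$ and $U_2-jZ_2$ differ. Since $q$ is transcendental, so do their values at $q$. Suppose the first value is larger.

Append to both prefixes a copy of the first, with every value $v$ replaced by $2j-v\in[0,A]$. Both resulting rows have at most $n$ keys. The first has output exactly $j$, and the second has output below $j$. The two prefixes must therefore lead to different states.

So a lossless program has at least (8) states. Since $(a-1)u(u+1)=\Omega(An^2/d^2)$, this matches the upper bound. $\square$
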